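# UZAWA'S GRADIENT METHOD WITHOUT THE SLATER CONDITION

Claude

*Autonomous unpublished manuscript*

**1.** Uzawa's gradient method [1] treats the concave program

$$\max\{\varphi(x)\mid x\in X,\ f_i(x)\ge 0,\ i=1,\dots,m\}\tag{1}$$

by moving $x$ up, and the multipliers $y\ge0$ down, the gradient of the Lagrange function with a common step $\tau_k$. Maistrovskii [2], continuing work of Gol'shtein [3], studied solvable problems with strictly concave $\varphi$ that satisfy the Slater condition. He proved that a small constant step brings the iterates close to the set of saddle points, and that they converge to this set for all sufficiently small steps with

$$\tau_k\to0,\qquad \sum\tau_k=\infty .\tag{2}$$

The steps may decrease arbitrarily slowly. The Slater condition serves to make the set of saddle points nonempty and bounded.

We ask what must replace (2) when that condition is dropped. The set of multipliers may then be unbounded or empty. The constraints may even be inconsistent, in which case the natural target is the solution of the nearest consistent problem. We show that the unmodified method still finds its target, but that the steps must now decrease at a definite speed, which differs among the three cases.

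Assume that $\varphi$ is strictly concave, that all gradients are locally Lipschitz, and that the target $x^*$ exists. Let $\tau_k=c(k+1)^{-a}$, where $0\le a\le1$ and $c$ is small in relation to the problem and the starting point. Then $x^k\to x^*$ in the following cases.

| What is known about (1) | Exponents |
|---|---|
| The Slater condition holds [2] | $a>0$ |
| Lagrange multipliers exist | $a\ge 1/4$ |
| The constraints are consistent | $a\ge 1/3$ |
| Nothing further | $a\ge 1/2$ |

The last three lines are proved in Theorem 2, and each is exact. For every smaller exponent, Theorem 4 gives a polynomial problem of the corresponding class on which convergence fails for every $c>0$ and almost every starting point. In particular, both convergence statements quoted from [2] become false for an unbounded set of saddle points. Theorem 3 restores convergence to that set when $X=\mathbb R^n$ and $a\ge1/4$.

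The obstacle is that growing multipliers increase the curvature of the Lagrange function until the step is too long for it. Theorem 1 shows that, for nonincreasing steps and up to a logarithmic term, there is no other obstacle. It also yields a single rule for the step that covers all cases.

Much of the later theory retains the existence of a saddle point. This is true of the estimates for averaged iterates in [4], where the Slater condition bounds the multipliers, and of the continuous-time results in [5, 6]. The classical argument based on $\sum\tau_k^2<\infty$ also needs a saddle point, and it covers only $a>1/2$. Convergence without multipliers or without consistency is known for methods that solve an optimization problem at each iteration: the augmented Lagrangian method [7, 8] and, for consistent problems, the dual gradient method [9]. The closest result is that of Andrews, Carpentier and Taylor [8], whose limit point is the same as ours. Inconsistent linear programs are treated by an extrapolated gradient method in [10]. We know of no such theorem for Uzawa's explicit method with nonlinear constraints.

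Our proof borrows two ideas. One is the use of the Lagrange function itself as a correction to the squared distance [2]. The other is the moving reference point that Zamani and Glineur [11] use for the last iterate of the subgradient method.

**2.** Throughout, $X\subset\mathbb R^n$ is closed and convex, and $\varphi,f_1,\dots,f_m$ have locally Lipschitz gradients on an open set containing $X$. On $X$ the functions $f_i$ are concave and $\varphi$ is strictly concave. Let $\pi$ be the projection onto $X$, and let $Z=X\times\mathbb R^m_+$. Starting from $z^0\in Z$, the method generates $z^k=(x^k,y^k)$ by

$$x^{k+1}=\pi\Big(x^k+\tau_k\Big[\varphi'(x^k)+\sum_i y_i^kf_i'(x^k)\Big]\Big),\qquad y^{k+1}=[y^k-\tau_kf(x^k)]_+ .\tag{3}$$

All steps are positive, and we write $t_k=\tau_0+\dots+\tau_{k-1}$.

Consider the convex set $S=\{\sigma\in\mathbb R^m\mid f(x)+\sigma\ge0\text{ for some }x\in X\}$. Our last standing assumption is that *$S$ has an element $s$ of least norm, and $\varphi$ attains its maximum on $\{x\in X\mid f(x)+s\ge0\}$.* The maximizer is the target $x^*$. For consistent constraints $s=0$, and the assumption says only that (1) has a solution. For nonempty compact $X$ it always holds.

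Put

$$g=f+s,\qquad \psi(x,y)=\varphi(x)+(y,g(x)),\qquad d(y)=\sup_{x\in X}\psi(x,y).$$

Thus $\psi$ and $d$ are the Lagrange function and the dual function of the nearest consistent problem. Process (3) makes no use of $s$.

In the proofs we normalize $x^*=0$ and $\varphi(0)=0$, and write $X_r=\{x\in X\mid\|x\|\le r\}$. Since $[s]_+\in S$, we have $s\ge0$. Since $-f(x)\in S$ for $x\in X$, the minimality of $s$ gives $(s,g(x))\le0$. Hence

$$\psi(0,y)\ge0,\qquad \psi(x,y+ts)\le\psi(x,y)\qquad((x,y)\in Z,\ t\ge0).\tag{4}$$

Strict concavity will enter through the quantity

$$J(p,x)=2\varphi\big(\tfrac{p+x}2\big)-\varphi(p)-\varphi(x),$$

which is positive for $p\ne x$. If $h-\varphi$ is concave on $X$, then

$$h((1-\beta)p+\beta x)\ge(1-\beta)h(p)+\beta h(x)+\beta J(p,x),\qquad 0\le\beta\le\tfrac12 .\tag{5}$$

Indeed, the gap in Jensen's inequality for $\varphi$ is concave in $\beta$, vanishes at $0$, and equals $J/2$ at $1/2$.

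The value $J(p,x)$ does not decrease as $x$ moves away from $p$ along a ray. By compactness there is therefore a number $\mu>0$ such that

$$J(p,x)\ge\mu\qquad(p\in X_1,\ x\in X,\ \|x-p\|\ge1).\tag{6}$$

If in addition $h(0)\ge0$, then (5) and (6) give

$$h(p)\le2h(p/2)-\mu\qquad(p\in X,\ \|p\|\ge1).\tag{7}$$

We use the minimax theorem in the following form [12]: for a continuous concave-convex function on a product of convex sets, the first of which is compact, $\max\inf=\inf\max$. Let $d_1(y)=\max_{x\in X_1}\psi(x,y)$. By (4), $d\ge d_1\ge0$ on $\mathbb R^m_+$.

**Lemma 1.** *If $y\ge0$ and $d_1(y)<\mu/2$, then $\psi(p,y)\le2d_1(y)-\mu$ for all $p\in X$ with $\|p\|\ge1$, and $d(y)=d_1(y)$. Moreover, $\inf_{y\ge0}d(y)=0$.*

**Proof.** For $\|p\|=1$ the bound follows from (7). It is negative, whereas $\psi(0,y)\ge0$, so concavity along rays extends it to $\|p\|\ge1$. Hence $d(y)=d_1(y)$. Finally, the minimax theorem gives $\inf d_1=\max\{\varphi(x)\mid x\in X_1,\ g(x)\ge0\}=0$. ∎

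**3.** This section concerns a single step $z=(x,y)\mapsto z^+=(x^+,y^+)$ of (3), of length $\tau$. Fix $R\ge2$, and choose $L=L(R)\ge1$ with the following properties on $X_R$: the norms of $f$ and $g$ are at most $L$, and for every $y\geq0$ both the norm and the Lipschitz constant of $\psi_x(\cdot,y)$ are at most $L(1+\|y\|)$.

**Lemma 2.** *Let $z\in Z$, $\|x\|\le R-1$ and $\tau L(1+\|y\|)\le1$. Then $x^+\in X_R$, and for all $(p,w)\in Z$*

$$\tfrac12\|z^+-(p,w+\tau s)\|^2\le\tfrac12\|z-(p,w)\|^2+\tau[\psi(x,w)-\psi(p,y)]+e,\tag{8}$$

*where $e=\tau[\psi(z^+)-\psi(z)]+2L^2\tau^2$. Furthermore,*

$$|\psi(z^+)-\psi(x^+,y)|\le L^2\tau,\qquad \psi(z^+)\ge(1-\tau)\psi(z)-\tau(R^2+L^2).\tag{9}$$

**Proof.** We have $\|x^+-x\|\le\tau\|\psi_x(z)\|\le1$, so $x^+\in X_R$. The first estimate in (9) holds because its left side is at most $\tau\|f(x)\|\,\|g(x^+)\|$.

The variational inequality for the projection gives

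$$\tfrac12\|x^+-p\|^2\le\tfrac12\|x-p\|^2-\tfrac12\|x^+-x\|^2+\tau(\psi_x(z),x^+-p).$$

By concavity, $(\psi_x(z),x-p)\le\psi(z)-\psi(p,y)$. By the Lipschitz condition, $(\psi_x(z),x^+-x)\le\psi(x^+,y)-\psi(z)+\|x^+-x\|^2/(2\tau)$. Therefore

$$\tfrac12\|x^+-p\|^2\le\tfrac12\|x-p\|^2+\tau[\psi(x^+,y)-\psi(p,y)].\tag{10}$$

Next, $y^+=[y+\tau s-\tau g(x)]_+$ and $w+\tau s\ge0$, so

$$\tfrac12\|y^+-w-\tau s\|^2\le\tfrac12\|y-w\|^2+\tau[\psi(x,w)-\psi(z)]+\tfrac12\tau^2\|g(x)\|^2 .$$

Adding this to (10) and using the first estimate in (9), we obtain (8).

For the second estimate in (9), take $p=(1-\tau)x$ in (10). Since $\psi(p,y)\ge(1-\tau)\psi(z)$ by (4), we find $\psi(x^+,y)\ge(1-\tau)\psi(z)-\tau R^2/2$. The first estimate completes the proof. ∎

There may be no saddle point from which to measure distance. We use instead a family of functions depending on a parameter $T>0$:

$$h_T(p,y)=\min_{w\ge0}\Big\{\psi(p,w)+\frac{\|y-w\|^2}{2T}\Big\},\qquad V_T(z)=\max_{p\in X_R}\Big\{h_T(p,y)+\frac{\|x-p\|^2}{2T}\Big\}.\tag{11}$$

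Here $h_T$ is the usual augmented Lagrangian. Note that the last term in $V_T$ carries a plus sign. The parameter $T$ will count down the time remaining until the iterate that we wish to estimate.

The function $h_T(\cdot,y)-\varphi$ is continuous and concave. Also $h_T(0,y)\ge0$ and $h_T(p,y)\ge\psi(p,y)-T\|g(p)\|^2/2$. Consequently,

$$\|x\|^2\le2TV_T(z),\qquad \psi(p,y)\le V_T(z)+TL^2/2\quad(p\in X_R).\tag{12}$$

**Lemma 3.** *Under the assumptions of Lemma 2, let $T\ge2$ and $\gamma=\tau/T$, and let $p$ attain the maximum in $V_T(z^+)$. Then*

$$V_T(z^+)\le V_{T+\tau}(z)+\frac eT+\gamma^2\psi(z)+\frac\gamma2\Big[\frac{3\|x-p\|^2}T-J(p,x)\Big].\tag{13}$$

**Proof.** We have $\gamma\le1/2$. Put $\beta=\gamma/(1+\gamma)$ and $q=(1-\beta)p+\beta x\in X_R$. Let $w$ attain the minimum in $h_{T+\tau}(q,y)$, and put $\tilde w=(1-\gamma)w+\gamma y$. Use $\tilde w+\tau s$ as a trial point in $h_T(p,y^+)$. By (4) and (8),

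$$V_T(z^+)\le\psi(p,\tilde w)+\gamma[\psi(x,\tilde w)-\psi(p,y)]+\frac{\|z-(p,\tilde w)\|^2}{2T}+\frac eT .$$

Since $\psi$ is affine in its second argument, $\psi(p,y)$ cancels from the first two terms, and their sum is

$$(1-\gamma^2)\big[(1-\beta)\psi(p,w)+\beta\psi(x,w)\big]+\gamma^2\psi(z).$$

By (5), and because $(1-\gamma^2)\beta\ge\gamma/2$, this is at most

$$(1-\gamma^2)\psi(q,w)-\tfrac\gamma2J(p,x)+\gamma^2\psi(z).$$

For the quadratic term, observe that $y-\tilde w=(1-\gamma)(y-w)$, that $x-q=(x-p)/(1+\gamma)$, and that $(1-\gamma)(1+\gamma)^{-2}\ge1-3\gamma$. As $T+\tau=(1+\gamma)T$, it follows that

$$\frac{\|z-(p,\tilde w)\|^2}{2T}\le(1-\gamma^2)\frac{\|z-(q,w)\|^2}{2(T+\tau)}+\frac{3\gamma\|x-p\|^2}{2T}.$$

By the choice of $w$, the two terms with the factor $1-\gamma^2$ add up to at most $(1-\gamma^2)V_{T+\tau}(z)$. Since $V_{T+\tau}\ge0$, we obtain (13). ∎

**4.** We now consider nonincreasing steps that satisfy

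$$\tau_k\big(\|y^k\|+\ln^2(3+t_k)\big)\le\delta .\tag{14}$$

In particular, $\tau_k(1+\|y^k\|)\le\delta$. Write $\psi_k=\psi(z^k)$ and

$$I(t)=\frac1{1+t}+\int_0^t\frac{du}{(1+t-u)\ln^2(2+u)} .$$

The integral over $[0,t/2]$ is at most the mean of $\ln^{-2}(2+u)$ on that interval. The integral over $[t/2,t]$ is at most $\ln(1+t)/\ln^2(2+t/2)$. Thus $I$ is bounded and $I(t)\to0$ as $t\to\infty$.

**Lemma 4.** *Let $\tau_0\ge\dots\ge\tau_{N-1}$ satisfy (14) with $\delta\le1/L$. Suppose that $\|x^k\|\le R-1$ for $k<N$ and $|\psi_k|\le K$ for $k\le N$. Given $T\ge2$, put $T_k=T+t_N-t_k$, let $p^k$ attain the maximum in $V_{T_{k+1}}(z^{k+1})$, and put*

$$B_k=\frac{\tau_k}{2T_{k+1}}\Big[\frac{3\|x^k-p^k\|^2}{T_{k+1}}-J(p^k,x^k)\Big].$$

*Then for $j\le N$*

$$V_{T_j}(z^j)\le V_{T+t_N}(z^0)+(3K+2L^2)\,\delta I(t_N)+\sum_{k<j}B_k .\tag{15}$$

**Proof.** Put $\gamma_k=\tau_k/T_{k+1}$ and sum (13). We have to estimate

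$$\sum_{k<j}\big[\gamma_k(\psi_{k+1}-\psi_k)+2L^2\tau_k\gamma_k+\gamma_k^2\psi_k\big].$$

Monotonicity of the steps gives $\gamma_k-\gamma_{k-1}\le\tau_k(T_{k+1}^{-1}-T_k^{-1})\le\tau_k\gamma_k$. Summation by parts, applied to the numbers $K-\psi_k\in[0,2K]$, now yields

$$\sum_{k<j}\gamma_k(\psi_{k+1}-\psi_k)\le2K\Big(\gamma_0+\sum_{k<N}\tau_k\gamma_k\Big).$$

Since $\gamma_k\le\tau_k$, the whole sum is at most $(3K+2L^2)(\gamma_0+\sum_{k<N}\tau_k\gamma_k)$. For $u\in[t_k,t_{k+1}]$ we have $\tau_k\le\delta/\ln^2(2+u)$ and $T_{k+1}\ge1+t_N-u$. Hence $\gamma_0+\sum_{k<N}\tau_k\gamma_k\le\delta I(t_N)$. ∎

In the same notation $T_k\le2T_{k+1}$, so that

$$\sum_{k<N}\frac{3\tau_k}{2T_{k+1}^2}\le3\sum_{k<N}\Big(\frac1{T_{k+1}}-\frac1{T_k}\Big)\le\frac3T .\tag{16}$$

**Lemma 5.** *For every $\rho>0$ there are $R\geq 2$, $K$ and $\delta\in(0,1/(2L)]$ with the following property. If $\|z^0\|\le\rho$ and $\tau_0\ge\dots\ge\tau_{N-1}$ satisfy (14), then $\|x^k\|\le R-1$ and $|\psi_k|\le K$ for all $k\le N$. Moreover, for every $w\ge0$ with $d(w)<\infty$,*

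$$\|y^N-t_Ns-w\|^2\le\|z^0-(0,w)\|^2+4K+2t_Nd(w)+4L^2\sum_{k<N}\tau_k^2 .\tag{17}$$

**Proof.** Put $\varepsilon=\mu/12$. By Lemma 1 there is $\bar w\ge0$ with $d(\bar w)\le\varepsilon/32$. Take $T\ge2$ so large that

$$R:=\sqrt{\varepsilon T}\ge2+\rho,\qquad \frac3T\le\frac\varepsilon{32},\qquad \frac{(\rho+1)^2+(\rho+\|\bar w\|)^2}{2T}\le\frac\varepsilon{32}.$$

This determines $L$. Let $K$ be at least $\varepsilon+TL^2/2+L^2$, at least $R^2+L^2$, and at least $|\psi(z)|$ for all $z\in Z$ with $\|z\|\le\rho$. Choose $\delta\le1/(2L)$ so that $(3K+2L^2)\,\delta\sup I\le\varepsilon/32$.

For $x,p\in X_R$ and $T'\ge T$ we have

$$\|x-p\|^2/T'\le4\varepsilon .\tag{18}$$

We draw two consequences. The first is

$$V_{T'}(z^0)\le\varepsilon/16\qquad(T'\ge T).\tag{19}$$

To see this, use $\bar w$ as a trial point in (11). For $\|p\|\le1$ the bound follows from the choice of $T$. For $\|p\|\ge1$, Lemma 1 gives $\psi(p,\bar w)<-2\varepsilon$, which absorbs the term $\|x^0-p\|^2/(2T')$.

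The second consequence concerns the location of the maximum: *if $x\in X_R$, $T'\ge T$ and $V:=V_{T'}(z)<10\varepsilon$, then every maximizer $p$ in $V_{T'}(z)$ has $\|p\|<1$.* Otherwise (18) and (7) would give

$$V-2\varepsilon\le h_{T'}(p,y)\le2h_{T'}(p/2,y)-\mu\le2V-12\varepsilon,$$

that is, $V\ge10\varepsilon$.

We now prove by induction on $N$ that $V_T(z^N)\le\varepsilon/8$. By (12) this implies $\|x^N\|\le R/2\le R-1$. The case $N=0$ follows from (19). Suppose the bound holds at all $k<N$. Then Lemma 2 applies to these steps, and in particular $x^N\in X_R$. The first estimate in (9), with (12) for $p=x^{k+1}$, gives $\psi_{k+1}\le K$. The second gives $\psi_{k+1}\ge(1-\tau_k)\psi_k-\tau_kK$. Thus $|\psi_k|\le K$ for $k\le N$, and Lemma 4 is available.

By (18) we always have $B_k\le3\varepsilon$. If $\|p^k\|<1$, we have the better bound $B_k\le3\tau_k/(2T_{k+1}^2)$. This is clear when $\|x^k-p^k\|\le1$, and otherwise $B_k\le0$ by (6) and (18).

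Let $1\le j\le N$, and suppose that $\|p^k\|<1$ for all $k<j-1$. Then (15), (16) and (19) give

$$V_{T_j}(z^j)\le\frac\varepsilon{16}+\frac\varepsilon{32}+\frac\varepsilon{32}+3\varepsilon<10\varepsilon ,$$

so $\|p^{j-1}\|<1$ as well. Hence the better bound holds for all $k<N$, and (15) with $j=N$ gives $V_T(z^N)\le\varepsilon/8$. This closes the induction.

To obtain (17), apply (8) at step $k$ to the point $(0,w+t_ks)$. By (4) the square bracket is at most $d(w)$. Sum over $k<N$, and note that summation by parts gives $\sum_{k<N}\tau_k(\psi_{k+1}-\psi_k)\le2K\tau_0\le2K$. ∎

**Theorem 1.** *Under the assumptions of Section 2, for every $\rho>0$ there is $\delta>0$ with the following property. If $\|z^0\|\le\rho$, and the steps are nonincreasing, have an infinite sum and satisfy (14), then*

$$x^k\to x^*,\qquad d(y^k)\to\varphi(x^*),\qquad \|y^k-t_ks\|=o(\sqrt{t_k}).$$

**Proof.** Take $R$, $K$ and $\delta$ from Lemma 5, and fix $r>0$. By compactness there is $\omega>0$ such that $J(p,x)\ge\omega$ whenever $p,x\in X_R$ and $\|x-p\|\ge r$. Apply Lemma 4 with the new value $T=\max\{2,12R^2/\omega\}$. Then $B_k\le3r^2\tau_k/(2T_{k+1}^2)$ for every $k$, and (15) and (16) give

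$$V_T(z^N)\le V_{T+t_N}(z^0)+(3K+2L^2)\,\delta I(t_N)+3r^2/T .$$

For every $w\ge0$, the first term on the right is at most

$$d(w)+\frac{4R^2+\|y^0-w\|^2}{2t_N}.$$

By Lemma 1 it therefore tends to zero, and so does the second term. Thus $V_T(z^N)\le4r^2/T$ for large $N$, and (12) gives $\|x^N\|\le3r$. Since $r$ is arbitrary, $x^N\to0$.

For the same $N$, the minimax theorem gives

$$\min_{w\ge0}\Big\{d_1(w)+\frac{\|y^N-w\|^2}{2T}\Big\}=\max_{p\in X_1}h_T(p,y^N)\le\frac{4r^2}T .$$

As $d_1\ge0$, the minimizer satisfies $d_1(w)\le2r^2$ and $\|y^N-w\|\le3r$. The function $d_1$ is $L$-Lipschitz, so $d_1(y^N)\le2r^2+3Lr$. Hence $d_1(y^N)\to0$, and $d(y^N)\to0$ by Lemma 1.

Finally, (14) forces $\tau_k\to0$, so that $\sum_{k<N}\tau_k^2=o(t_N)$. The last assertion follows from (17), because $d(w)$ can be made arbitrarily small. ∎

The steps in Theorem 1 may depend on the iterates. For example, its conclusions hold for the rule

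$$\tau_k=\delta\Big/\max_{j\le k}\big(\|y^j\|+\ln^2(3+t_j)\big),$$

whose form is the same whether or not multipliers or feasible points exist. Only the divergence of $\sum\tau_k$ needs checking. If $t_k$ were bounded, then $y^k$ would be bounded by (17), and the steps would stay away from zero, a contradiction.

For steps fixed in advance we obtain the following conditions.

**Theorem 2.** *Under the assumptions of Section 2, define $M_k$ in one of the following ways:*

*(a) $M_k=(\tau_0^2+\dots+\tau_{k-1}^2)^{1/2}$, if the Lagrange function of (1) has a saddle point;*

*(b) $M_k=t_k^{1/2}$, if the constraints of (1) are consistent;*

*(c) $M_k=t_k$, in general.*

*For every $\rho>0$ there is $\delta'>0$ such that (14) and the conclusions of Theorem 1 hold whenever $\|z^0\|\le\rho$, the steps are nonincreasing with an infinite sum, and*

$$\tau_k(1+M_k)\le\delta'\qquad(k=0,1,\dots).\tag{20}$$

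*In particular, this applies to $\tau_k=c(k+1)^{-a}$ with sufficiently small $c$, for $1/4\le a\le1$, $1/3\le a\le1$ and $1/2\le a\le1$, respectively.*

**Proof.** We verify (14) by induction, with $\delta$ from Lemma 5. Suppose it holds for $k<N$, so that (17) is valid. In case (a) take for $w$ a Lagrange multiplier; then $s=0$ and $d(w)=0$. In the other cases take any fixed $w$ with $d(w)<\infty$ and use $\sum_{k<N}\tau_k^2\le t_N$, recalling that $s=0$ in case (b). In each case

$$\|y^N\|\le C(1+M_N),$$

where $C$ depends only on the problem and on $\rho$. Thus $\tau_N\|y^N\|\le C\delta'$.

In cases (b) and (c), $\ln^2(3+t_N)$ is also bounded by a constant multiple of $1+M_N$. In case (a), monotonicity gives $\tau_Nt_N\le M_N^2$, whence $\tau_N^3t_N\le(\delta')^2$. Since $\ln^2(3+t)\le C'(1+t^{1/3})$, we get

$$\tau_N\ln^2(3+t_N)\le C'\big(\delta'+(\delta')^{2/3}\big).$$

So (14) holds at $N$ if $\delta'$ is small enough, independently of $N$.

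For the power steps listed, comparison of the sums with integrals gives $\tau_kM_k\le2c^2$ in cases (a) and (c), and $\tau_kM_k\le2c^{3/2}$ in case (b). ∎

When the set $Y^*$ of multipliers is unbounded, the relation $d(y^k)\to\varphi(x^*)$ does not by itself bring $y^k$ close to $Y^*$. For this we use the Liapunov function of [2], with a weight that decreases together with the step.

**Theorem 3.** *Let $X=\mathbb R^n$. Under the assumptions of Theorem 2(a), including (20), the distance from $z^k$ to the set $\{x^*\}\times Y^*$ of saddle points tends to zero.*

**Proof.** We already know that $x^k\to0$. If $\sum\tau_k^2<\infty$, then $y^k$ is bounded by (17). Each of its limit points $w$ has $d_1(w)=0$, hence $d(w)=0$, and so lies in $Y^*$.

Now let $\sum\tau_k^2=\infty$. If $f_i(0)>0$, then $y_i^k=0$ for all large $k$ by (3), and $w_i=0$ for all $w\in Y^*$. Such constraints may be omitted from the late steps. The remaining components of $f(x^k)=g(x^k)$ tend to zero. By the proof of Lemma 2, the number $L^2$ can therefore be replaced by $o(1)$ in the first estimate of (9), and in (8) when $w\in Y^*$.

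Let $w^k$ be the projection of $y^k$ onto $Y^*$, and put

$$D_k=\|y^k-w^k\|,\qquad a^k=\psi_x(x^k,y^k),\qquad b^k=\psi_x(x^k,w^k).$$

The set $Y^*$ is given by the linear system $w\ge0$, $w_i=0$ when $f_i(0)>0$, and $\psi_x(0,w)=0$. By Hoffman's lemma [13], the distance to the solution set of a consistent linear system is at most a constant times the residual. Hence $\|\psi_x(0,y^k)\|\ge3\kappa D_k$ for some $\kappa>0$ and all large $k$. Since

$$a^k-b^k=\sum_i(y_i^k-w_i^k)f_i'(x^k)=\psi_x(0,y^k)+o(D_k),$$

we have $\|a^k\|^2+\|b^k\|^2\ge2\kappa^2D_k^2$ for large $k$.

For a fixed $w\in Y^*$ we have $\|w^k\|\le\|y^k\|+2\|w\|$. As $\delta\le1/(2L)$ and $\tau_k\to0$, eventually $\tau_kL(1+\|w^k\|)\le1$. A gradient step of length $\tau_k$ from $x^k$ then increases $\psi(\cdot,w^k)$ by at least $\tau_k\|b^k\|^2/2$, and the maximum of this function is zero. The same ascent estimate applies to $\psi(\cdot,y^k)$. Thus

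$$\psi(x^k,w^k)\le-\tfrac12\tau_k\|b^k\|^2,\qquad \psi_{k+1}-\psi_k\ge\tfrac12\tau_k\|a^k\|^2-o(\tau_k).$$

Put $P_k=\frac12(\|x^k\|^2+D_k^2)$. Inequality (8) at the point $(0,w^k)$ now gives

$$P_{k+1}\le P_k+2\tau_k(\psi_{k+1}-\psi_k)-\kappa^2\tau_k^2D_k^2+o(\tau_k^2).$$

Let $G_k=P_k+2\tau_k(K-\psi_k)\ge P_k$. The steps do not increase, and $D_k^2=2G_k+o(1)$. Therefore

$$G_{k+1}\le(1-2\kappa^2\tau_k^2)G_k+o(\tau_k^2).$$

Since $\sum\tau_k^2=\infty$, it follows that $G_k\to0$. ∎

**5.** It remains to show that the three exponents cannot be lowered. Let $l\ge2$ be an integer, and put $Q(u,\xi)=u^{2l}+\xi^2$. Consider the problems

$$\max\{-\xi^2\mid \xi\in\mathbb R,\ -1-\xi^2\ge0\},\tag{21}$$

$$\max\{u-Q\mid (u,\xi)\in\mathbb R^2,\ -Q\ge0\},\tag{22}$$

$$\max\{u-Q\mid (u,\xi)\in\mathbb R^2,\ -Q\ge0,\ -u\ge0\}.\tag{23}$$

All three satisfy the assumptions of Section 2, with $x^*=0$. Problem (21) is inconsistent. Problem (22) is consistent but has no multiplier. Problem (23) has the multipliers $Y^*=\mathbb R_+\times\{1\}$.

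**Theorem 4.** *Let $\tau_k=c(k+1)^{-a}$ with $a\ge0$. In each of the following cases, for every $c>0$ and Lebesgue almost every $z^0\in Z$, the sequence $x^k$ does not converge to $x^*$:*

*(a) problem (23), if $a<1/4$ and $l$ is large enough in terms of $a$;*

*(b) problem (22), if $a<1/3$ and $l$ is large enough in terms of $a$;*

*(c) problem (21), if $a<1/2$.*

*For a constant step one may take $l=2$, and in all three problems $\|x^k\|\to\infty$ for almost every $z^0$.*

**Proof.** In cases (a) and (b) we require

$$2a<(1-a)\Big(1-\frac1{2l}\Big).\tag{24}$$

In case (a) with $a>0$ we also require

$$2la>1,\qquad a\Big(4+\frac2{l-1}\Big)<1 .\tag{25}$$

These conditions hold for all large $l$. For $a=0$, inequality (24) and the second inequality in (25) hold with $l=2$.

Put $\lambda_k=1+y_1^k$. The first constraint function is nonpositive, so its multiplier is never cut off by the projection, and $\lambda_k$ is nondecreasing. In all three problems

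$$\xi_{k+1}=(1-2\tau_k\lambda_k)\xi_k .\tag{26}$$

In (22) and (23) we have, in addition,

$$\lambda_{k+1}=\lambda_k+\tau_kQ(x^k),\qquad u_{k+1}=(1-\theta_k)u_k-\tau_kv_k,\qquad \theta_k=2l\tau_k\lambda_ku_k^{2l-2}.\tag{27}$$

Here $v_k\equiv-1$ for (22). For (23), $v_k=y_2^k-1$ and $v_{k+1}=\max\{v_k+\tau_ku_k,-1\}$.

We first show that, for almost every $z^0$, none of the numbers $\xi_k,u_k$ vanishes. Fix $k$, and prescribe the steps before $k$ at which $y_2$, if present, is cut off. There are finitely many such prescriptions, and under each of them $\xi_k$ and $u_k$ are polynomials in $z^0$. It suffices to check that these polynomials are not identically zero. For $\xi_k$, take $\xi_0=1$ and $\lambda_0$ large, and use (26) with $\lambda_j\ge\lambda_0$. For $u_k$, let $u_0\to\infty$ with the other initial values fixed. Since $\lambda_j\ge1$, and $|v_j|$ is bounded by a constant times $1+\max_{i\le j}|u_i|$, the term of degree $2l-1$ dominates in (27). By induction $|u_{j+1}|\ge|u_j|$ for $j<k$.

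Take a starting point outside the exceptional null set, and suppose that $x^k\to0$. By (26) there are infinitely many $N$ with

$$\tau_N\lambda_N<1,\tag{28}$$

since otherwise $|\xi_k|$ would eventually be positive and nondecreasing. From now on $N$ runs through these indices. In case (c) we have $\lambda_N\ge t_N$ and $\tau_Nt_N\to\infty$, which contradicts (28).

In the other two cases put $W=\{k\mid N/2\le k<N\}$ and $H=\sum_W\tau_k$. Then $H$ has the order $N^{1-a}$, and $\sum_W\tau_ku_k^{2l}\le\lambda_N$ by (27). Hölder's inequality, (28) and (24) give

$$\sum_W\theta_k|u_k|\le2l\lambda_N\sum_W\tau_k|u_k|^{2l-1}\le2l\lambda_N^2H^{1/(2l)}=o(H).$$

Summing the recurrence for $u_k$ over $W$, we obtain

$$\sum_W\tau_kv_k=o(H).\tag{29}$$

In case (b) the left side is $-H$, a contradiction.

There remains case (a). Since $v_{k+1}-v_k\to0$, relation (29) shows that for large $N$ some $j\in W$ has $|v_j|\le1/2$. On $W$ we have $\tau_k\lambda_k\le2$, so also $\theta_j\le1/2$ for large $N$. We claim that, if such a $j$ is large enough, then

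$$\theta_k\le\tfrac12,\qquad|v_k|\le\tfrac34\qquad(k\ge j).\tag{30}$$

Assume that (30) holds from $j$ up to $k$. If $a=0$, then $\lambda_k$ is bounded by (28), so $\theta_k\to0$ and the first inequality persists. If $a>0$, put

$$b_k=(2l\tau_k\lambda_k)^{1/(2l-2)},\qquad U_k=b_k|u_k|,\qquad U_*=2^{-1/(2l-2)}.$$

The inequality $\theta_k\le1/2$ means $U_k\le U_*$. Since $x^k\to0$, we have $b_{k+1}/b_k\to1$ and $\lambda_k=O(t_k)$. Hence $(\tau_kb_k)^{2l-2}=O(k^{1-2la})\to0$ by (25). It follows from (27) that

$$U_{k+1}\le U_k-U_k^{2l-1}+o(1).$$

The maximum of $U-U^{2l-1}$ on $[0,U_*]$ is strictly less than $U_*$. Thus $\theta_{k+1}\le1/2$ if $j$ is large.

For the second inequality, put $\eta=\sup_{i\ge j}|u_i|$ and take $j$ so large that $2\eta(\eta+c)\le1/4$. No cutting off then occurs at the steps $j,\dots,k$. At any of these steps with $v_i>1/2$ we have $u_{i+1}\le[u_i]_+-\tau_i/2$. So within a run of consecutive such steps, those with $u_i>0$ come first and have total length at most $2\eta+c$. Only these steps increase $v$, and the step that enters the run increases it by at most $c\eta$. Therefore

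$$v_{k+1}\le\tfrac12+c\eta+\eta(2\eta+c)\le\tfrac34 .$$

The lower bound follows by changing the signs of $u$ and $v$. This establishes (30).

For $k\ge j$ we therefore have

$$\begin{pmatrix}u_{k+1}\\ v_{k+1}\end{pmatrix}=\begin{pmatrix}1-\theta_k&-\tau_k\\ \tau_k&1\end{pmatrix}\begin{pmatrix}u_k\\ v_k\end{pmatrix}.$$

The numbers $E_k=u_k^2+v_k^2$ are positive and bounded. The symmetric part of the matrix is at least half the identity, so $E_{k+1}\ge E_k/4$. Expanding the squares and using $2\tau\theta uv\ge-\frac12\tau^2v^2-2\theta^2u^2$, we also find

$$E_{k+1}\ge\big(1+\tfrac12\tau_k^2\big)E_k-3\theta_ku_k^2 .\tag{31}$$

Consider the nonincreasing sequence $\varepsilon_k=(\tau_k/(12l\lambda_k))^{1/(l-1)}$. If $E_k\le\varepsilon_k$, then $\theta_k\le\tau_k^2/6$, and (31) gives $E_{k+1}\ge E_k$. Otherwise $E_{k+1}\ge\varepsilon_k/4$. By induction, $E_k\ge\nu\varepsilon_k$ for $k\ge j$, where $\nu=\min\{1/4,E_j/\varepsilon_j\}>0$.

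Now sum (31) from $j$ to $N-1$. By (27), $\sum\theta_ku_k^2=2l\sum\tau_k\lambda_ku_k^{2l}\le2l\lambda_N^2$, and so

$$\tfrac12\nu(N-j)\tau_N^2\varepsilon_N\le E_N+6l\lambda_N^2 .$$

Together with (28), this shows that $N\tau_N^{4+2/(l-1)}$ is bounded along an infinite sequence of indices. That contradicts the second inequality in (25), and case (a) is settled.

Finally, let the step be constant. In (21) it is clear that $\lambda_k\to\infty$. In (22) and (23), boundedness of $\lambda_k$ would give $Q(x^k)\to0$ by (27), which we have just excluded. So $\lambda_k\to\infty$ in every case, and $|\xi_k|\to\infty$ by (26). ∎

**Observation.** The Lagrange function of (23) satisfies all the assumptions of Theorems 1 and 2 of [2], including stability with respect to $x$, except that its set of saddle points is a ray. The pair $(u,v)$ carries an undamped oscillation of the kind excluded in Theorem 3′ of [2]. When the set of saddle points is bounded, such an oscillation does no harm to those two theorems. In (23) it drives the multiplier along the ray until the variable $\xi$ loses stability.

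We have proved exactness of the conditions for power steps only. We do not know whether monotonicity of the steps, or the logarithmic term in (14), can be removed from Theorem 1.
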